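# A Short Proof of the Stability of Continuous Traffic Equilibria under Changes of Demand

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We give an elementary proof of De Luca's $H^1$ stability estimate for the optimal traffic flow in a rectangle. As in the original theorem, the cost matrix is symmetric, coercive and of class $C^1$, the demands are of class $C^1$, and the flows derive from $H^2$ solutions of the associated Dirichlet problems. No elliptic estimate is quoted, and the resulting bound involves only the change of demand.

## Una breve dimostrazione della stabilità degli equilibri di traffico continui al variare della domanda

SOMMARIO. — Si dimostra in modo elementare la stima di stabilità in $H^1$ di De Luca per il flusso ottimale in un rettangolo. Come nel teorema originale, la matrice dei costi è simmetrica, coerciva e di classe $C^1$, le domande sono di classe $C^1$ e i flussi derivano da soluzioni $H^2$ dei problemi di Dirichlet associati. Non si richiama alcuna stima ellittica, e nella maggiorazione compare soltanto la variazione della domanda.

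## INTRODUCTION

In [1], M. De Luca carries the sensitivity analysis of S. Dafermos and A. Nagurney (see [2]) over from finite networks to the continuous traffic model of A. Maugeri (see [3]). Dependence on the cost is settled there in a few lines, by adding two variational inequalities. The main result, Theorem 3.1 of [1], estimates the change of the optimal flow in a rectangle when the boundary demand varies.

Its proof subtracts a harmonic function $W^0$ from the difference of the two potentials and quotes the global $H^2$ estimate for elliptic equations. It then applies the maximum principle to five further Dirichlet problems. The normal derivatives of $W^0$ remain in the final bound.

One can shorten that argument by using another extension of the boundary values, but the difficulty then stays inside the quoted estimate (see [4], Chaps. 3 and 4), or inside its vector counterpart, the Friedrichs-Gaffney inequality. For the latter, see [5] and [6] for variable coefficients in convex domains of $\mathbb R^3$, and [7] and [8] for the identity matrix in polygons and in cubes. These works have wider aims than ours. They rely variously on boundary identities, localization, and approximation of the domain or of fields subject to boundary conditions.

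Our aim is a short proof that quotes none of these results. We work with the flow instead of its potential. Each component of the flow is prescribed on just two opposite sides, so linear interpolation extends the data, with no condition at the vertices and no auxiliary problem. One integration by parts then bounds the change of the flow. The identity $M^2=-(\det M)I$, valid for traceless $2\times2$ matrices, bounds its derivatives. The terms containing $W^0$ never arise, so the result (see Sec. 2) implies that of [1].

The ingredients are classical, and we claim only their arrangement. Controlling the derivatives in a plane elliptic problem by a Jacobian is S. Bernstein's device (see [9] and [10], Chap. 12), and it is the closest antecedent of our argument. A matrix inequality plays a similar role in [6], Lemma 3.1. Our Lemma 1.1 is the known Gaffney equality for a rectangle (cf. [7], [8]), proved here by the usual even and odd reflections. Interpolation between opposite sides is familiar from Coons' surface patches.

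One point of the statement needs correction. In our copy of [1], Theorem 3.1 displays the $H^2$ norm of the difference of the flows. Its proof, however, bounds the difference of the *potentials* in $H^2$, and hence that of the flows in $H^1$. We prove the $H^1$ statement, and we show that the $H^2$ reading is false (see Sec. 3).

## 1. - Assumptions and preliminaries

Let $\Omega=]0,a_1[\times]0,a_2[$, $I_1=]0,a_2[$ and $I_2=]0,a_1[$. We write $(\cdot|\cdot)$ for the scalar product of $\mathbb R^2$, $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. For a vector field $v$ we put $(Dv)_{ij}=\partial_jv_i$ and $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$.

The assumptions are those of Sec. 3 of [1]. The cost of a flow $u$ is $(Au|u)+2(f|u)$, where the symmetric matrix $A=(a_{ij})$ and the vector $f$ are of class $C^1(\bar\Omega)$. For some $\nu>0$ we have (¹)

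$$(A(x)\xi|\xi)\ge\nu|\xi|^2,\qquad x\in\bar\Omega,\ \xi\in\mathbb R^2. \tag{1.1}$$

The optimal flow is assumed to have the form

$$u^0=(\partial_2U^0,-\partial_1U^0),\qquad U^0\in H^2(\Omega), \tag{1.2}$$

where the potential satisfies

$$\partial_1(a_{22}\partial_1U^0-a_{12}\partial_2U^0)+\partial_2(a_{11}\partial_2U^0-a_{12}\partial_1U^0)=\operatorname{curl}f. \tag{1.3}$$

The left-hand side of (1.3) equals $-\operatorname{curl}(Au^0)$. The Dirichlet conditions on $U^0$, differentiated along the sides, say that the normal components of the flow are the demands (²):

$$u^0_1(0,\cdot)=\varphi_1,\quad u^0_1(a_1,\cdot)=\psi_1,\quad u^0_2(\cdot,0)=\varphi_2,\quad u^0_2(\cdot,a_2)=\psi_2, \tag{1.4}$$

with $\varphi_i,\psi_i\in C^1(\bar I_i)$. A second flow $u^{0*}$, with potential $U^{0*}$, satisfies the same conditions for the same cost and for new demands $\varphi_i^*,\psi_i^*$. In [1] both flows also have positive components, a fact we shall not need. We set

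$$\alpha_i=\varphi_i-\varphi_i^*,\qquad\beta_i=\psi_i-\psi_i^*.$$

Let $W^0$ be the harmonic function with the boundary values of $U^0-U^{0*}$, and let $\zeta_i,\eta_i$ be the traces of $\partial_iW^0$ on the sides $x_i=0$ and $x_i=a_i$. De Luca's estimate is

$$\|u^0-u^{0*}\|_{H^1(\Omega,\mathbb R^2)}\le r\sum_{i=1}^2\sup_{I_i}\big\{|\alpha_i|+|\beta_i|+|\alpha_i'|+|\beta_i'|+|\zeta_i|+|\eta_i|+|\zeta_i'|+|\eta_i'|\big\}. \tag{1.5}$$

Besides Green's formula, we use two textbook facts (see [11], Chap. I). First, a field in $L^2(\Omega,\mathbb R^2)$ with zero curl is the gradient of some $p\in H^1(\Omega)$. Second, if $p$ has mean value zero, then $\|p\|\le C(\Omega)\|\nabla p\|$ (Poincaré's inequality). We also need the following:

LEMMA 1.1: If $z\in H^1(\Omega,\mathbb R^2)$ has zero normal component on the sides of the rectangle $\Omega$, then $\int_\Omega\det Dz\,dx=0$.

PROOF: Extend $z$ to $Q=]-a_1,a_1[\times]-a_2,a_2[$ so that $z_i$ is odd in $x_i$ and even in the other variable, and then extend it periodically to $\mathbb R^2$. Each component is reflected oddly only across lines where its trace vanishes, so the extension lies in $H^1_{\rm loc}$. Its Jacobian is even in both variables, whence $\int_Q\det Dz\,dx=4\int_\Omega\det Dz\,dx$.

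For a smooth periodic field the integral over $Q$ is zero, because
$$\det Dz=\partial_1(z_1\partial_2z_2)-\partial_2(z_1\partial_1z_2).$$
The same follows for our field, since its mollifications are periodic and converge in $H^1(Q)$. ∎

(¹) In [1] coerciveness is written for differences of feasible flows. We read it as the uniform ellipticity (1.1), which the elliptic estimate quoted there requires.

(²) In [1] the traces of $U^0$ are written as primitives of the demands. A minus sign on the horizontal sides, and additive constants matching the traces at the vertices, must be understood. Neither affects the quantity $\delta$ below.

## 2. - Stability under changes of the travel demand

THEOREM 2.1: Let $\Omega$ be the rectangle above, and let the symmetric matrix $A\in C^1(\bar\Omega)$ satisfy (1.1). Let $u^0$ and $u^{0*}$ satisfy (1.2)-(1.4), with the same cost and their respective demands. Then

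$$\|u^0-u^{0*}\|_{H^1(\Omega,\mathbb R^2)}\le C\delta,\qquad\text{where}\quad\delta=\sum_{i=1}^2\big(\|\alpha_i\|_{H^1(I_i)}+\|\beta_i\|_{H^1(I_i)}\big), \tag{2.1}$$

and $C$ depends only on $a_1$, $a_2$, $\nu$ and $\|A\|_{C^1(\bar\Omega)}$. In particular, (1.5) holds with $r$ depending only on these quantities.

PROOF: The letter $C$ denotes various constants with the stated dependence. By (1.2) and (1.3), the field $w=u^0-u^{0*}$ belongs to $H^1(\Omega,\mathbb R^2)$ and satisfies

$$\operatorname{div}w=0,\qquad\operatorname{curl}(Aw)=0. \tag{2.2}$$

Define $g=(g_1,g_2)$ by

$$g_1=\Big(1-\frac{x_1}{a_1}\Big)\alpha_1(x_2)+\frac{x_1}{a_1}\beta_1(x_2),\qquad g_2=\Big(1-\frac{x_2}{a_2}\Big)\alpha_2(x_1)+\frac{x_2}{a_2}\beta_2(x_1).$$

Then $\|g\|+\|Dg\|\le C\delta$ and, by (1.4), $w-g$ has zero normal component on $\partial\Omega$.

*Estimate of $w$.* By (2.2) we can write $Aw=\nabla p$ with $p$ of mean value zero, so that $\|p\|\le C\|w\|$. Green's formula gives $\int_\Omega(\nabla p|w-g)\,dx=\int_\Omega p\operatorname{div}g\,dx$. Hence

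$$\nu\|w\|^2\le\int_\Omega(Aw|w)\,dx=\int_\Omega\{(Aw|g)+p\operatorname{div}g\}\,dx\le C\delta\|w\|,$$

that is,

$$\|w\|\le C\delta. \tag{2.3}$$

*Estimate of $M=Dw$.* By the product rule, $D(Aw)=AM+E$ with $|E|\le C|w|$. The second equation of (2.2) says that this matrix is symmetric, so $M^TA=AM+E-E^T$. The first says that $\operatorname{tr}M=0$, so $M^2=-(\det M)I$. Therefore, almost everywhere,

$$M^TAM=-(\det M)A+(E-E^T)M.$$

By (1.1), applied to the columns of $M$, the trace of the left-hand side is at least $\nu|M|^2$. We take traces and divide by $\operatorname{tr}A$, which lies between $2\nu$ and $\Lambda=\max_{\bar\Omega}\operatorname{tr}A$. This gives

$$\frac\nu\Lambda|M|^2\le-\det M+C|w||M|. \tag{2.4}$$

Expanding the $2\times2$ determinant of $M-Dg$, we also have

$$-\det M\le-\det D(w-g)+|M||Dg|+|Dg|^2.$$

The first term on the right has integral zero, by Lemma 1.1. Integrating (2.4) and using (2.3), we thus obtain

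$$\|M\|^2\le C\delta\|M\|+C\delta^2.$$

Hence $\|M\|\le C\delta$, which together with (2.3) proves (2.1).

Finally,

$$\delta\le2\sqrt{\max(a_1,a_2)}\,\sum_{i=1}^2\sup_{I_i}\big\{|\alpha_i|+|\beta_i|+|\alpha_i'|+|\beta_i'|\big\}.$$

The remaining terms in (1.5) are non-negative, so (1.5) follows. ∎

REMARK 2.2: The same proof gives $\|w\|_{H^1}\le C\|g\|_{H^1}$ for *every* $g\in H^1(\Omega,\mathbb R^2)$ with the same normal component as $w$. In this form the bound is optimal up to the constant, since $w$ is itself such a field.

## 3. - An example on the choice of the norm

We show that $H^1$ cannot be replaced by $H^2$ in (1.5), even if $r$ is allowed to depend on the demands. The example is a lacunary series of Hadamard's type.

Take $\Omega=]0,\pi[\times]0,\pi[$, $A=I$, $f=0$, and put

$$V(x)=\sum_{j=1}^\infty2^{-j}k_j^{-2}e^{-k_jx_2}\sin k_jx_1,\qquad k_j=4^j. \tag{3.1}$$

The series converges uniformly on $\bar\Omega$ together with its first and second partial derivatives, and each of these derivatives is bounded by $1$ in absolute value. Thus $V\in C^2(\bar\Omega)$, and $V$ is harmonic in $\Omega$.

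The potentials

$$U^{0*}=2(x_2-x_1),\qquad U^0=U^{0*}+V$$

solve (1.3). Their flows are of class $C^1(\bar\Omega)$, with both components at least $1$, and we take the traces of these flows as demands. Each flow is optimal for its demand: being a gradient, it is orthogonal in $L^2$ to every solenoidal field with zero normal component. All the assumptions of Sec. 1 therefore hold, positivity included.

Here $W^0=V$, so the sum on the right of (1.5) is at most $16$. On the other hand, $u^0_1-u^{0*}_1=\partial_2V$. Differentiating (3.1) termwise for $x_2>0$ and using the orthogonality of the sines, we find

$$\int_\Omega|\partial_1^2\partial_2V|^2\,dx=\frac\pi2\sum_{j=1}^\infty4^{-j}k_j^2\int_0^\pi e^{-2k_jx_2}\,dx_2=\frac\pi4\sum_{j=1}^\infty\big(1-e^{-2\pi k_j}\big)=+\infty.$$

Hence $u^0-u^{0*}\notin H^2(\Omega,\mathbb R^2)$.
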